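\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\title{On the regularizing effect of the randomized multiple row method for solving noisy linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The randomized multiple row (RMR) method computes its step size from the residual of the sampled block. We determine what this adaptivity costs on ill-conditioned systems with smooth solutions, where the constant-step and the projective block methods both have mean squared error $O(1/k)$. If the blocks have condition number at most $\kappa$, we prove the rate $O(k^{-2\kappa/(1+\kappa^2)})$ for RMR, independently of the smallest singular value of the matrix, together with an early-stopping estimate for noisy data. The exponent is exact for a natural class of row methods with variable weights. For RMR itself, we show that the worst-case exponent is smaller than one for every $\kappa>1$ and tends to zero polynomially in $1/\kappa$. Consequently, no stopping rule makes RMR an order-optimal regularization method. The results also apply to the column iteration of the extended method, that is, to randomized block coordinate descent with exact line search.
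\end{abstract}

\section{Introduction}
Tomographic reconstruction and data fitting lead to large linear systems
\begin{equation}\label{eq:sys}
Ax=b,\qquad b=Ax^\dagger+\epsilon,
\end{equation}
where $A\in\R^{m\times n}$, the vector $x^\dagger$ is wanted, and $\epsilon$ is noise. The smallest nonzero singular value $\sigma_{\min}(A)$ is often tiny, so a convergence factor that depends on it says little. Iterative methods are useful nevertheless because $x^\dagger$ is smooth. The basic way to express this is the source condition
\begin{equation}\label{eq:source}
x^{(0)}-x^\dagger=A^Tw_0
\end{equation}
with $w_0$ of moderate size. Under \eqref{eq:source}, the Landweber iteration has squared error $O(1/k)$ for exact data. For noise of size $\delta$, early stopping gives squared error $O(\delta)$, and this order is optimal \cite{EHN}.

Let the rows be partitioned into nonzero blocks $(A_i,b_i)$, $i=1,\dots,s$. A randomized block method picks $i$ with probability $p_i=\|A_i\|_F^2/\|A\|_F^2$ and corrects $x^{(k)}$ using $r_i=b_i-A_ix^{(k)}$. The projective method adds $A_i^\dagger r_i$ \cite{NT}. The pseudoinverse-free methods add $\alpha A_i^Tr_i$, usually with a prescribed step size \cite{DSS,Nec}. The randomized multiple row (RMR) method of Wu, Liu, Wang and Zuo \cite{WLWZ} uses
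\begin{equation}\label{eq:rmr}
x^{(k+1)}=x^{(k)}+\alpha_iA_i^Tr_i,\qquad \alpha_i=\frac{\|r_i\|^2}{\|A_i^Tr_i\|^2}.
\end{equation}
This is the minimal error step for the sampled block. Up to a constant factor it is also the adaptive step of \cite{Nec} and the stochastic Polyak step \cite{LVLL}.

In \cite{WLWZ}, RMR is shown to converge linearly on consistent systems, and it is combined with a column iteration to treat least-squares problems. The experiments there favor the adaptive step over a tuned constant one. They also display semi-convergence on noisy data, and the iteration count is interpreted as a regularization parameter. The estimates in \cite{WLWZ}, and the sharper ones of Zeng, Han, Su and Xie \cite{ZHSX}, all depend on $\sigma_{\min}(A)$. They leave open whether the adaptive step regularizes as well as a constant one.

For a single block the answer is positive, by a theorem of Neubauer and Scherzer \cite{NS}. For several blocks, convergence without a rate is known for related adaptive rules \cite{DHLS,JLZ}. The rates under source conditions that we know of concern steps that are constant or depend only on the block index \cite{BBG,JLZ}.

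In this work we show that the answer is negative for several blocks, and we quantify the loss. Let $\kappa$ bound the condition numbers of the blocks and put
\begin{equation}\label{eq:gamma}
\gamma=\frac{2\kappa}{1+\kappa^2}.
\end{equation}
\begin{itemize}
\item RMR has mean squared error $O(k^{-\gamma})$ for exact data and $O(\delta^{2\gamma/(1+\gamma)})$ with early stopping (Theorem \ref{thm:upper}).
\item This estimate holds for a whole class of row methods whose weights vary within a factor $\kappa^2$. In that class the exponent $\gamma$ is exact (Theorem \ref{thm:sharp}).
\item For RMR itself, the worst-case exponent is less than one for every $\kappa>1$, and it is $O(\kappa^{-1/5})$. On noisy data even the best iterate can miss the optimal order (Theorem \ref{thm:lower}).
\end{itemize}
Thus RMR can be slower by an arbitrarily high power than both the constant-step and the projective method.

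The proofs draw on earlier ideas. Lyapunov functions that combine the error with a dual distance are standard for fixed steps \cite{JLZ,LX,Nes}. Letting the dual quantity grow at a controlled rate goes back to the analysis of greedy approximation \cite{DT}, where nonclassical exponents also occur \cite{KS}. Turning a vector through many small projections is the mechanism behind the divergence examples of Paszkiewicz and of Kopeck\'a and M\"uller; see \cite{KM}.

Section \ref{sec:prep} collects two tools. Section \ref{sec:main} presents the main theorems, and Section \ref{sec:ex} constructs the slow examples for RMR. Conclusions follow in Section \ref{sec:con}.

\section{Preparation}\label{sec:prep}
Throughout, $e_k=x^{(k)}-x^\dagger$ with $e_0\ne0$, $r^{(k)}=b-Ax^{(k)}$, and $\|v\|_G^2=v^TGv$. The symbol $\E_k$ denotes expectation conditioned on the first $k$ iterations. The condition number of a block is the ratio of its largest to its smallest nonzero singular value. If $r_i=0$ in \eqref{eq:rmr}, we set $\alpha_i=\|A_i\|^{-2}$.

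RMR is a special case of the Petrov--Galerkin iteration
\begin{equation}\label{eq:pg}
x^{(k+1)}=x^{(k)}+A^Tu_k,\qquad u_k=\frac{\eta_k^Tr^{(k)}}{\|A^T\eta_k\|^2}\,\eta_k,
\end{equation}
in which $\eta_k$ is the residual restricted to the sampled block. Steps of this form are characterized by $\|A^Tu_k\|^2=u_k^Tr^{(k)}$. Each one projects onto a hyperplane containing all solutions of $Ax=b$, so the distance to any solution does not increase.

The first tool is an explicit curve, which will turn out to be extremal. Let $\mathcal H$ be the real space $L^2((0,\infty),d\lambda/\lambda)$, and let $\widehat f(\omega)=\int_0^\infty f(\lambda)\lambda^{i\omega}\,d\lambda/\lambda$ be the Mellin transform.

\begin{lemma}\label{lem:curve}
Let $0<\beta<1$ and $\vartheta=(1-\beta)/2$. For $t>0$ define elements of $\mathcal H$ by
\[
z(t)=\lambda^{\beta/2}(\lambda t)^{1-\beta}e^{-\lambda t},\qquad \rho(t)=\lambda^{1/2}z(t),\qquad \chi(t)=-\lambda^{-1/2}\dot z(t).
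\]
Then the following statements hold.
\begin{enumerate}
\item[(a)] $\|z(t)\|^2=t^{-\beta}\|z(1)\|^2$ and $\|\lambda^{-1/2}z(1)\|^2=\vartheta^{-1}\|z(1)\|^2$.
\item[(b)] $\|\chi\|=\|\rho\|$ and $\langle\chi,\rho\rangle=\frac{\beta}{2-\beta}\|\rho\|^2$.
\item[(c)] $\widehat\rho(t,\omega)=t^{-(1+\beta)/2-i\omega}\,\Gamma(1+\vartheta+i\omega)$ and $\widehat\chi=\mathfrak m\,\widehat\rho$, where $\mathfrak m(\omega)=1-2\vartheta/(\vartheta+i\omega)$.
\end{enumerate}
\end{lemma}

The second tool reduces lower bounds for RMR to a differential equation. For $0<q<1$ and $y\in\R^2\setminus\{0\}$ put
\[
\alpha(y)=\frac{y_1^2+y_2^2}{y_1^2+q^2y_2^2}\in[1,q^{-2}],\qquad \Phi(y)=\alpha(y)\,y,
\]
and set $\alpha(0)=1$. The map $\Phi$ is homogeneous of degree one and smooth off the origin, hence globally Lipschitz. By a \emph{$q$-flow} we mean the solution of
\begin{equation}\label{eq:flow}
\dot v=-\sum_{j=1}^NL_j^T\Phi(L_jv),\qquad \|v(0)\|=1,
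\end{equation}
for some matrices $L_1,\dots,L_N\in\R^{2\times d}$. It has \emph{source size} at most $B$ if $v(0)=\sum_jL_j^T\xi_j$ with $\sum_j\|\xi_j\|^2\le B$. By duality, this means that $\langle v(0),v\rangle^2\le B\sum_j\|L_jv\|^2$ for all $v$.

Our estimates use a time scale and a relative noise level. Given a positive definite matrix $G$ and numbers $\kappa\ge1$, $\Lambda\ge0$, they are
\begin{equation}\label{eq:T0}
T_0=2+\frac{1}{1+\kappa^2}\left(\frac{\|w_0\|_{G^{-1}}^2}{\|e_0\|^2}+\Lambda\right),\qquad
\nu=\frac{\delta\sqrt{T_0}}{\|e_0\|},\qquad \delta=\|\epsilon\|_G .
\end{equation}
For RMR, $\kappa$ is a bound on the block condition numbers and
\begin{equation}\label{eq:G}
G=\operatorname{diag}\big(p_i\|A_i\|^{-2}I\big),\qquad \Lambda=\kappa^2/\min_ip_i .
\end{equation}
Here $\|w_0\|_{G^{-1}}\le\|A\|_F\|w_0\|$, so $T_0$ does not involve $\sigma_{\min}(A)$.

\begin{lemma}\label{lem:real}
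Let $1/\kappa<q<1$. Suppose that a $q$-flow of source size at most $B$ satisfies $\|v(T)\|\ge a>0$. Then there are a matrix $A$, a partition into blocks of full row rank and condition number at most $\kappa$, and vectors $x^{(0)}=0$, $x^\dagger$, $w_0$ satisfying \eqref{eq:source} and $\|e_0\|=1$, for which RMR behaves as follows.
\begin{enumerate}
\item[(i)] For $\epsilon=0$, with probability at least $1/2$, $\|e_k\|\ge a/2$ for all $k\le TT_0/(60B)$.
\item[(ii)] For some $\epsilon$ with $\nu^2\le4Ba^2/T$, with probability at least $1/2$, $\|e_k\|\ge a/2$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the Appendix.

\section{Row methods with variable weights}\label{sec:main}

\subsection{The class of methods}
What matters about an adaptive step is that it changes the relative weights of the equations from one iteration to the next. The following definition isolates this feature.

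\begin{definition}\label{def:class}
A run of a possibly random iteration $x^{(k+1)}=x^{(k)}+A^Tu_k$ is of \emph{type $(G,\kappa,\Lambda)$} if at each step there is a symmetric matrix $W_k$, determined by the past, such that $G\preceq W_k\preceq\kappa^2G$ and
\begin{equation}\label{eq:class}
\|A^Tu_k\|^2\le u_k^Tr^{(k)},\qquad \E_k[u_k]=W_kr^{(k)},\qquad \E_k\|u_k\|_{G^{-1}}^2\le\Lambda\|r^{(k)}\|_{W_k}^2 .
\end{equation}
\end{definition}

\begin{remark}\label{rem:rmr}\rm
Suppose that $b_i$ lies in the range of $A_i$ for every $i$. This holds for exact data, and for all data if the blocks have full row rank. Then $1\le\alpha_i\|A_i\|^2\le\kappa^2$ in \eqref{eq:rmr}. With $W_k=\operatorname{diag}(p_i\alpha_iI)$ we have
\[
\E_k\|u_k\|^2_{G^{-1}}=\sum_i\alpha_i^2\|A_i\|^2\|r_i\|^2\le\Lambda\sum_ip_i\alpha_i\|r_i\|^2 .
\]
Hence RMR is of type $(G,\kappa,\Lambda)$ with the parameters \eqref{eq:G}.
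\end{remark}

\begin{remark}\label{rem:fixed}\rm
The fixed steps $\alpha_i=\|A_i\|^{-2}$ give type $(G,1,1/\min_ip_i)$. For blocks of full row rank, the projective method is of type $(G',1,1/\min_ip_i)$, where $G'=\operatorname{diag}(p_i(A_iA_i^T)^{-1})$ satisfies $G\preceq G'\preceq\kappa^2G$. For both methods, the values of $T_0$ and $\delta$ exceed those of RMR by at most a factor $\kappa^2$.
\end{remark}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:sys} and \eqref{eq:source}. Every run of type $(G,\kappa,\Lambda)$ satisfies
\begin{equation}\label{eq:upper}
\big(\E\|e_k\|^2\big)^{1/2}\le\sqrt2\,\Big(1+\frac k{T_0}\Big)^{-\gamma/2}\|e_0\|+8\delta\sqrt{(1+\kappa^2)(k+T_0)},
\end{equation}
with $\gamma$ defined by \eqref{eq:gamma}. If $0<\nu\le1$ and $k=\lfloor T_0\nu^{-2/(1+\gamma)}\rfloor$, then
\[
\E\|e_k\|^2\le C_\kappa\,\nu^{2\gamma/(1+\gamma)}\|e_0\|^2,
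\]
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Multiply $A$, $b$, $\epsilon$ by $G^{1/2}$ and $u_k$, $w_0$ by $G^{-1/2}$. We may then assume that $G=I$. Put $w_{k+1}=w_k+u_k$, so that $e_k=A^Tw_k$, and define
\[
Z_k=\|w_k\|^2+\Lambda\|e_k\|^2,\qquad s_k=(1+\kappa^2)(k+T_0-1),\qquad V_k=\|e_k\|^2+Z_k/s_k .
\]
By \eqref{eq:T0} we have $s_k\ge\Lambda$ and $V_0\le2\|e_0\|^2$.

Fix $k$ and write $W=W_k$, $y=Ae_k$ and $s=s_{k+1}$. Then $r^{(k)}=\epsilon-y$, and \eqref{eq:class} gives
\begin{align*}
\E_k\|e_{k+1}\|^2&\le\|e_k\|^2+\E_k\big[u_k^T(2y+r^{(k)})\big]=\|e_k\|^2+\|\epsilon\|_W^2-\|y\|_W^2,\\
\E_kZ_{k+1}&\le Z_k+2(w_k+\Lambda\epsilon)^TW(\epsilon-y).
\end{align*}
Therefore
\[
\E_kV_{k+1}\le\|e_k\|^2+\frac{Z_k}s
+\underbrace{\|\epsilon\|_W^2+\frac2s(w_k+\Lambda\epsilon)^TW\epsilon}_{\text{Term 1}}
\ \underbrace{-\ \|y\|_W^2-\frac2s(w_k+\Lambda\epsilon)^TWy}_{\text{Term 2}} .
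\]

\textbf{Term 1} is at most $3\kappa^2\delta^2+2\kappa^2\delta\|w_k\|/s$.

\textbf{Term 2} is treated with the identity $y^Tw_k=\|e_k\|^2$. Completing the square in $y$, we find that it equals
\begin{align*}
&-\frac{2\kappa}s\|e_k\|^2-\|y\|_W^2-\frac2s\,y^T\big((W-\kappa I)w_k+\Lambda W\epsilon\big)\\
&\qquad\le-\frac{2\kappa}s\|e_k\|^2+\frac1{s^2}\big\|(W^{1/2}-\kappa W^{-1/2})w_k+\Lambda W^{1/2}\epsilon\big\|^2\\
&\qquad\le-\frac{2\kappa}s\|e_k\|^2+\Big(\frac{(\kappa-1)\|w_k\|}s+\kappa\delta\Big)^2 .
\end{align*}
The last line holds because $|t-\kappa/t|\le\kappa-1$ for $1\le t\le\kappa$.

Next, $1/s=1/s_k-(1+\kappa^2)/(ss_k)$ and $(\kappa-1)^2-(1+\kappa^2)=-2\kappa$. Together with $\|w_k\|^2\le Z_k\le sV_k$, this yields
\[
\E_kV_{k+1}\le a_kV_k+4\kappa^2\delta\sqrt{V_k/s}+4\kappa^2\delta^2,\qquad
a_k=1-\frac{2\kappa}s=1-\frac\gamma{k+T_0}\ge\frac12 .
\]
Let $\bar V_k=\E V_k$ and $t_k=3\kappa^2\delta/\sqrt{s_{k+1}}$. Jensen's inequality gives
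\[
\bar V_{k+1}\le\big(\sqrt{a_k\bar V_k}+t_k\big)^2+4\kappa^2\delta^2 .
\]
Since $s_{k+1}\ge2\kappa^2$,
\[
(8\delta\sqrt{s_k}+t_k)^2+4\kappa^2\delta^2\le64\delta^2s_k+57\kappa^2\delta^2\le64\delta^2s_{k+1}.
\]
Induction and the triangle inequality in $\R^2$ now show that
\[
\sqrt{\bar V_k}\le\sqrt{a_0\cdots a_{k-1}V_0}+8\delta\sqrt{s_k}.
\]
Finally, $1-\gamma t\le(1+t)^{-\gamma}$ implies $a_0\cdots a_{k-1}\le(1+k/T_0)^{-\gamma}$. This proves \eqref{eq:upper}. For the stated stopping index, $1+k/T_0$ lies between $\nu^{-2/(1+\gamma)}$ and twice that number, which gives the second claim.
\end{proof}

For the two methods of Remark \ref{rem:fixed} the theorem applies with exponent one and returns the classical orders $1/k$ and $\nu$. For $\kappa>1$ the exponent is smaller, and it cannot be improved in the class.

\begin{theorem}\label{thm:sharp}
For every $\kappa>1$ there is $c_\kappa>0$ with the following property. For every $\tau\ge1$ there are a system with $\epsilon=0$ and a deterministic run of \eqref{eq:pg}, of type $(\frac2\kappa I,\kappa,\kappa^2)$, such that
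\[
\|e_k\|^2\ge c_\kappa\tau^{-\gamma}\|e_0\|^2\qquad\text{for all }k\le\tau T_0 .
\]
\end{theorem}

\begin{proof}
Let $T>1$ be specified below. Choose $\beta\in(\gamma,(1+\gamma)/2]$ with $T^{-\beta}\ge T^{-\gamma}/2$, and take the curve of Lemma \ref{lem:curve}. Replace $d\lambda/\lambda$ by a positive quadrature rule with nodes $\lambda_1,\dots,\lambda_d$, and use orthonormal coordinates. Then $z(t)\in\R^d$, and parts (a) and (b) hold on $[1,T+1]$ with an arbitrarily small relative error.

For small $h>0$ let $A=\operatorname{diag}(h\sqrt{\lambda_1},\dots,h\sqrt{\lambda_d},1)$ and $t_k=1+2h^2k$. Uniformly for $t_k\le T$,
\[
D_k:=\langle z(t_k)-z(t_{k+1}),z(t_{k+1})\rangle=2h^2\langle\chi,\rho\rangle(t_k)\,(1+o(1))>0 .
\]
Let $g_0=\sqrt{D_0/2}$, and let $g_{k+1}$ be the positive root of $g(g+g_k)=D_k$. We prescribe
\[
e_k=\big(z(t_k),(-1)^kg_k\big),\qquad u_k=A^{-1}(e_{k+1}-e_k).
\]
The equation for $g_{k+1}$ says that $e_{k+1}-e_k$ is orthogonal to $e_{k+1}$. Hence each step has the form \eqref{eq:pg}.

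The ratios $\varrho_k=g_k/\sqrt{D_k/2}$ satisfy $\varrho_{k+1}=(1+o(1))F(\varrho_k)$, where $F(x)=(\sqrt{x^2+8}-x)/2$. Since $F(1)=1$ and $|F'|\le1/2$ on $[0,\infty)$, we have $\varrho_k=1+o(1)$ uniformly. Thus, at $t=t_k$,
\[
r^{(k)}=-h\big(\rho,(-1)^k\langle\chi,\rho\rangle^{1/2}\big)+o(h),\qquad
u_k=-2h\big(\chi,(-1)^k\langle\chi,\rho\rangle^{1/2}\big)+o(h).
\]
By part (b), up to arbitrarily small relative errors,
\[
\|u_k\|^2=4\|r^{(k)}\|^2,\qquad u_k^Tr^{(k)}=2\beta\|r^{(k)}\|^2 .
\]
Because $\beta(\kappa+\kappa^{-1})>2$, a fine quadrature and a small $h$ give
\[
\|u_k-(\kappa+\kappa^{-1})r^{(k)}\|\le(\kappa-\kappa^{-1})\|r^{(k)}\| .
\]
So $u_k=W_kr^{(k)}$, where $W_k-(\kappa+\kappa^{-1})I$ is a multiple of a reflection and has norm at most $\kappa-\kappa^{-1}$. The spectrum of $W_k$ lies in $[2/\kappa,2\kappa]$. The last condition in \eqref{eq:class} follows from $W_k^2\preceq2\kappa W_k$.

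For $w_0=A^{-1}e_0$, part (a) gives $T_0\le C/h^2$ with $C$ depending only on $\kappa$. Take $T=1+2C\tau$. For $k\le\tau T_0$ we then have $t_k\le T$, and $\|e_k\|^2\ge\frac12T^{-\beta}\|e_0\|^2\ge\frac14T^{-\gamma}\|e_0\|^2$.
\end{proof}

\subsection{Computational complexity}
By Theorem \ref{thm:upper} and Markov's inequality, RMR with exact data reduces the squared error by a factor $\varepsilon$, with probability at least $3/4$, within $\lceil T_0(8/\varepsilon)^{1/\gamma}\rceil$ iterations. The methods of Remark \ref{rem:fixed} need $O(T_0/\varepsilon)$ iterations. The weights in Theorem \ref{thm:sharp} were chosen freely, whereas those of RMR are dictated by the residual. The next theorem shows that RMR loses a power all the same.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that for every $\kappa>1$ there are $c>0$ and
\[
0<\beta<1,\qquad \beta\le C\kappa^{-1/5},
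\]
with the following properties. In both statements the blocks have full row rank and condition number at most $\kappa$, condition \eqref{eq:source} holds, and $x^{(k)}$ is generated by RMR.
\begin{enumerate}
\item[(i)] For arbitrarily large $\tau$ there is a system with exact data such that, with probability at least $1/2$,
\[
\|e_k\|^2\ge c\,\tau^{-\beta}\|e_0\|^2\qquad\text{for all }k\le\tau T_0 .
\]
\item[(ii)] For arbitrarily small $\bar\nu$ there is a system with $\nu\le\bar\nu$ such that, with probability at least $1/2$,
\[
\inf_{k\ge0}\|e_k\|^2\ge c\,\bar\nu^{\,2\beta/(1+\beta)}\|e_0\|^2 .
\]
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:ex}. Part (i) shows that RMR can need order $T_0\varepsilon^{-1/\beta}$ iterations. Part (ii) covers every stopping rule, including one that knows $x^\dagger$. On the same systems the constant-step and projective methods reach the relative mean squared error $O(\bar\nu)$. Hence RMR is order-optimal over all partitions with block condition numbers at most $\kappa$ if and only if $\kappa=1$.

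\begin{remark}\rm
The column iteration of the extended method in \cite{WLWZ} is RMR applied to $A^Ty=0$ with $y^{(0)}=b$. Its iterates are $y^{(k)}=b-A\xi^{(k)}$, where $\xi^{(k)}$ is produced from $\xi^{(0)}=0$ by randomized block coordinate descent on $f(\xi)=\|b-A\xi\|^2$ with exact line search along the block gradient. Its squared error is $f(\xi^{(k)})-\min f$, and \eqref{eq:source} holds automatically with $w_0$ any least-squares solution. Theorems \ref{thm:upper} and \ref{thm:lower}(i), applied to $A^T$, therefore bound this gap in terms of the condition numbers of the column blocks. In particular, the $O(1/k)$ bound in terms of the initial distance to a minimizer, known for fixed steps \cite{LX,Nes}, fails for exact line search even on quadratics. Bounds in terms of the radius of the initial level set are not affected.
\end{remark}

\section{Slowly convergent examples}\label{sec:ex}
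Call $\beta$ \emph{attainable} for $q$ if there are $B,c>0$ and arbitrarily large $T$ for which some $q$-flow of source size at most $B$ satisfies $\|v(T)\|^2\ge cT^{-\beta}$. We give one construction for $q$ near one and another for $q$ near zero.

\subsection{Nearly orthonormal blocks}

\begin{proposition}\label{prop:near}
For every $q<1$ sufficiently close to one, some $\beta\in(0,1)$ is attainable.
\end{proposition}

\begin{proof}
The Jacobian of $\Phi$ tends to the identity uniformly as $q\to1$. We may therefore assume that $\Phi$ is monotone. We shall build a continuum of blocks for which the curve $z(t)$ of Lemma \ref{lem:curve} is an exact solution, and then discretize. Constants may depend on $q$, but in Steps 1--3 they do not depend on $\vartheta$.

Let $v$ be any function such that $\lambda^{1/2}v$ is integrable and square integrable for $d\lambda/\lambda$. For $\omega>0$ put
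\[
Z_\omega v=\frac{\widehat{\lambda^{1/2}v}(\omega)}{\Gamma(1+\vartheta+i\omega)},\qquad
d\mu=\frac1\pi|\Gamma(1+\vartheta+i\omega)|^2\,d\omega .
\]
The measure $\mu$ is finite. On $(0,4]$ its density is bounded above and below by positive constants, uniformly in $\vartheta$. Plancherel's theorem and Lemma \ref{lem:curve}(c) give $\|\lambda^{1/2}v\|^2=\int|Z_\omega v|^2d\mu$ and
\begin{equation}\label{eq:target}
Z_\omega z(t)=t^{-(1+\beta)/2-i\omega},\qquad
-\langle\dot z,v\rangle=\int\re\big(\mathfrak m(\omega)\,Z_\omega z\,\overline{Z_\omega v}\big)\,d\mu .
\end{equation}
Consider measures $\Pi$ on real-linear maps $L$ with values in $\R^2$. We say that $\Pi$ has \emph{multiplier} $\mathfrak n$ if
\[
\int\langle\Phi(Lz(t)),Lv\rangle\,d\Pi=\int\re\big(\mathfrak n(\omega)\,Z_\omega z(t)\,\overline{Z_\omega v}\big)\,d\mu
\]
for all $t$ and $v$. Multipliers add when measures are added. Our aim is the multiplier $\mathfrak m$.

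\textbf{Step 1: blocks with one frequency.} For $\theta$ uniform on $[0,2\pi]$ let
\[
Lv=\big(\re(e^{i\theta}Z_\omega v),\ \re(e^{i(\theta\pm\pi/4)}Z_\omega v)\big).
\]
By homogeneity and invariance under shifts of $\theta$, the mean of $\langle\Phi(Lz),Lv\rangle$ is $\re(a_\pm Z_\omega z\,\overline{Z_\omega v})$ for constants $a_\pm$. The mean of $\|Lv\|^2$ is $|Z_\omega v|^2$.

To compute $a_\pm$, put $y=(\cos\theta,\cos(\theta\pm\pi/4))$, $P=y_1^2+y_2^2$ and $P_q=y_1^2+q^2y_2^2$. Evaluating at $Z_\omega z=1$ and $Z_\omega v\in\{1,i\}$ gives
\[
\re a_\pm=\frac1{2\pi}\int_0^{2\pi}\frac{P^2}{P_q}\,d\theta>0,\qquad
\im a_\pm=\frac1{4\pi}\oint\frac P{P_q}\,dP .
\]
We have $(y_1^2,y_2^2)=\frac12(1+\cos2\theta,1\mp\sin2\theta)$ and $q\neq1$. So $(P,P_q)$ runs twice around a nondegenerate ellipse in the open positive quadrant. By Green's theorem, $\im a_\pm$ is a nonzero multiple of $\iint PP_q^{-2}\,dP\,dP_q>0$. The substitution $\theta\to-\theta$ shows that $a_-=\overline{a_+}$. Consequently, every complex number near $1$ is a combination of $a_+$ and $a_-$ with coefficients between two positive constants.

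\textbf{Step 2: blocks with three frequencies.} Let $\omega_3=2\omega_1-\omega_2$, $\zeta\in\{\pm1,\pm i\}$ and $\sigma>0$. For independent uniform $\theta_1,\theta_2$ let
\[
Lv=\Big(\re(e^{i\theta_1}Z_{\omega_1}v),\ \ \re(e^{i\theta_2}Z_{\omega_2}v)+\sigma\re(\zeta e^{i(2\theta_1-\theta_2)}Z_{\omega_3}v)\Big).
\]
Shifting $\theta_1$ and $\theta_2$ by $\omega_1\ln t$ and $\omega_2\ln t$ removes all three phases $t^{-i\omega_j}$ from $Lz(t)$. Hence the mean of $\langle\Phi(Lz),Lv\rangle$ is
\[
\sum_{j=1}^3\re\big(c_jZ_{\omega_j}z\,\overline{Z_{\omega_j}v}\big),
\]
where $c_1,c_2,c_3$ depend only on $q$, $\sigma$ and $\zeta$. As $\sigma\to0$,
\[
\frac{c_3}\sigma\to\frac{\overline\zeta}{4\pi^2}\iint\alpha(\cos\theta_1,\cos\theta_2)\cos^2\theta_2\,\cos2\theta_1\,d\theta_1d\theta_2 .
\]
The integral is negative, because $\alpha$ is strictly decreasing in $\cos^2\theta_1$ when $\cos\theta_2\ne0$. Fix $\sigma$ so small that the four values of $c_3$ positively span $\mathbb C$. Then each $c\in\mathbb C$ is a combination of them with nonnegative coefficients that are $O(|c|)$ and piecewise linear in $c$.

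\textbf{Step 3: the exact solution.} Note that $|\mathfrak m(\omega)-1|\le2\min\{1,\vartheta/\omega\}$. Take the blocks of Step 2 with $\omega_3$ distributed according to $\mu$ on $(0,\sqrt\vartheta)$ and with $\omega_1$ uniform on $[1,2]$. Weight the four values of $\zeta$ so that the combined coefficient $c_3$ equals $\mathfrak m(\omega_3)-1$.

This measure has total mass $O(\sqrt\vartheta)$. Its marginals in $\omega_1$ and $\omega_2$ live on $[1,4]$ and have densities $O(\sqrt\vartheta)$. Its multiplier is therefore
\[
(\mathfrak m-1)\mathbf 1_{(0,\sqrt\vartheta)}+O(\sqrt\vartheta)=\mathfrak m-1+O(\sqrt\vartheta),
\]
uniformly in $\omega$. The remainder $1+O(\sqrt\vartheta)$ can be supplied by the blocks of Step 1 once $\vartheta$ is small enough. Fix such a $\vartheta$, and with it $\beta=1-2\vartheta$. By \eqref{eq:target}, we obtain a finite measure $\Pi$ and constants $c_0,C_0>0$ such that
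\begin{equation}\label{eq:exact}
\begin{gathered}
\int\langle\Phi(Lz(t)),Lv\rangle\,d\Pi=-\langle\dot z(t),v\rangle,\\
c_0\|\lambda^{1/2}v\|^2\le\int\|Lv\|^2d\Pi\le C_0\|\lambda^{1/2}v\|^2 .
\end{gathered}
\end{equation}
The lower bound comes from the blocks of Step 1. The upper bound holds because every frequency marginal has bounded density with respect to $\mu$.

\textbf{Step 4: discretization.} Fix $T$. Let $\mathcal V$ be a finite-dimensional space of step functions with compact support in $(0,X]$, and let $\widetilde z(t)$ be the orthogonal projection of $z(t)$ onto $\mathcal V$. Restrict each $L$ to $\mathcal V$. By \eqref{eq:exact}, the curve $\widetilde z$ solves $\dot v=-\int L^T\Phi(Lv)\,d\Pi$ up to a defect of norm
\[
O\big(X^{1/2}\|\lambda^{1/2}(z-\widetilde z)\|\big).
\]
Since $z$ decays exponentially in $\lambda$, the defect and $\|z-\widetilde z\|$ can be made arbitrarily small on $[1,T+1]$: first take $X$ large, then refine $\mathcal V$.

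Now draw $L_1,\dots,L_N$ independently from $\Pi/|\Pi|$, where $|\Pi|$ is the total mass, and multiply them by $(|\Pi|/N)^{1/2}$. On $\mathcal V$ we have $\int\|L\|^2d\Pi<\infty$. By the law of large numbers, almost surely $\sum_jL_j^TL_j\to\int L^TL\,d\Pi$. The corresponding vector fields converge as well, uniformly on bounded sets because they are uniformly Lipschitz.

For large $N$, the Cauchy--Schwarz inequality and \eqref{eq:exact} give
\[
\langle\widetilde z(1),v\rangle^2\le\frac2{c_0}\|\lambda^{-1/2}z(1)\|^2\sum_j\|L_jv\|^2\qquad(v\in\mathcal V).
\]
By Lemma \ref{lem:curve}(a), the flow started at $\widetilde z(1)/\|\widetilde z(1)\|$ has source size at most $B=4/(c_0\vartheta)$, which does not depend on $T$. Since $\Phi$ is monotone, its distance from $\widetilde z(1+t)/\|\widetilde z(1)\|$ is at most the time integral of the normalized defect. Thus we can arrange that $\|v(T)\|^2\ge\frac12(1+T)^{-\beta}$.
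\end{proof}

\subsection{Ill-conditioned blocks}
The second example hands the error from each coordinate to a slower one and loses very little of it on the way.

\begin{proposition}\label{prop:far}
For every sufficiently small $q$, the exponent $\beta=10^4q^{1/5}$ is attainable.
\end{proposition}

\begin{proof}
Put $\phi=q^{1/5}$, $M=q^{-2}$ and $R=\phi^{-2}$. Let $\Psi$ be the set of multiples of $q\phi$ in $[0,\pi/2-2\phi]$. Its cardinality $K$ satisfies $K\le2/(q\phi)=2M\phi^4$.

\textbf{Step 1: a planar field.} Let $(x,y)=r(\cos\theta,\sin\theta)$ with $r>0$ and $0\le\theta\le\pi/2$. For $\psi\in\Psi$ set
\begin{align*}
\ell&=x\sin\psi-y\cos\psi=r\sin(\psi-\theta),\\
d&=x\sin(\psi+\phi)-y\cos(\psi+\phi)=r\sin(\psi+\phi-\theta),
\end{align*}
and write $\alpha=\alpha(\ell,d)$. The blocks $(x,y)\mapsto(\ell,d)$ generate, through \eqref{eq:flow}, the field
\[
f_1=-\sum_{\psi}\alpha\big(\ell\sin\psi+d\sin(\psi+\phi)\big),\qquad
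f_2=\sum_{\psi}\alpha\big(\ell\cos\psi+d\cos(\psi+\phi)\big).
\]
We claim that
\begin{gather}
xf_1+yf_2\ge-111M\phi^2r^2,\qquad f_1\ge-44Mx,\qquad f_2\ge-10Ky,\label{eq:p1}\\
f_2\ge M\phi x/19-10Ky\qquad\text{if }x\ge3\phi r.\label{eq:p2}
\end{gather}

Since $|d|\le|\ell|+\phi r$, we have $\alpha\le3+2\phi^2r^2/\ell^2$. For each integer $l\ge0$, at most two points of $\Psi$ satisfy $l\le|\psi-\theta|/(q\phi)<l+1$. They have $\alpha\le M$ if $l=0$, and $\alpha\le3+5M/l^2$ otherwise. Hence $\sum_\psi\alpha\le19M+3K\le22M$. As $\ell\le x$ and $d\le x$, the bound on $f_1$ follows.

Next, $xf_1+yf_2=-\sum\alpha(\ell^2+d^2)$. If $|\ell|\ge\phi r$, then $\alpha\le5$. Otherwise $\ell^2+d^2\le5\phi^2r^2$. The sum is thus at most $(10K+110M\phi^2)r^2\le111M\phi^2r^2$.

For $f_2$, note that $d\ge\ell$ and $\cos(\psi+\phi)\ge\frac12\cos\psi$. A term of $f_2$ can therefore be negative only if $\ell<0$ and $d<2|\ell|$. In that case $\alpha\le5$, and the term is at least $-10|\ell|\ge-10y$. This completes \eqref{eq:p1}.

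If $x\ge3\phi r$, then $\theta\le\pi/2-3\phi$, so some $\psi\in\Psi$ lies in $[\theta,\theta+q\phi)$. For this $\psi$ we have $0\le\ell\le q\phi r$ and $d\ge2\phi r/\pi$, whence $\alpha\ge M/4$. Also $\cos(\psi+\phi)\ge\cos(\theta+2\phi)\ge\frac13\cos\theta$. This single term is at least $M\phi x/19$, which proves \eqref{eq:p2}.

\textbf{Step 2: the cascade.} On $\R^{J+1}$, with coordinates $v_0,\dots,v_J$, apply the above blocks, multiplied by $R^{-j/2}$, to each pair $(v_j,v_{j+1})$. The flow is
\[
\dot v_j=R^{-j}f_1(v_j,v_{j+1})+R^{-(j-1)}f_2(v_{j-1},v_j),
\]
where the first term is absent for $j=J$ and the second for $j=0$. Start from $v(0)=(1,0,\dots,0)$. The block with $j=0$ and $\psi=0$ shows that the source size is at most $B=2/\sin^2\phi$.

Every row has at most two nonzero entries, and these have opposite signs. So the solution obeys a linear system with bounded coefficients and nonnegative off-diagonal entries. It follows that $v(t)\ge0$ for all $t$.

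Suppose that $v_j\ge a>0$ at some time, where $j<J$. Write $(x,y)=(v_j,v_{j+1})$ and measure time from that moment in units of $R^j$. By \eqref{eq:p1} and $KR\le2M\phi^2$,
\[
\dot x\ge f_1(x,y)-20M\phi^2x,\qquad\dot y\ge f_2(x,y)-44M\phi^2y,\qquad\dot r\ge-155M\phi^2r .
\]
Up to the time $S=32/(M\phi)$ we therefore have $r\ge r_0:=ae^{-4960\phi}$.

Assume that $y<(1-\phi)r_0$ throughout $[0,S]$. Then $x\ge\sqrt\phi\,r\ge3\phi r$. For small $\phi$, inequality \eqref{eq:p2} gives
\[
\dot y\ge\frac{M\phi}{19}x-45M\phi^2r\ge\frac{M\phi}{20}x\ge\frac{M\phi}{20}\sqrt{r_0^2-y^2}.
\]
So $\arcsin(y/r_0)$ increases by at least $32/20>\pi/2$, which is impossible. Hence $v_{j+1}\ge ae^{-5000\phi}$ at some moment at most $SR^j$ later, in the original time.

By induction, $v_J\ge e^{-5000\phi J}$ at some time before $S\sum_{j<J}R^j\le T:=R^J$. Since $\dot v_J\ge-10KR^{1-J}v_J$ and $\ln R\ge1$,
\[
\|v(T)\|^2\ge e^{-20KR}e^{-10^4\phi J}\ge e^{-20KR}\,T^{-10^4\phi}.
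\]
Neither $e^{-20KR}$ nor $B$ depends on $J$.
\end{proof}

\medskip
{\em Proof of Theorem \ref{thm:lower}.}
For $\kappa$ above a large absolute constant, apply Proposition \ref{prop:far} with $q=2/\kappa$. For the remaining $\kappa>1$, apply Proposition \ref{prop:near} with $q\in(1/\kappa,1)$ close to one. In both cases we obtain an attainable $\beta<1$, and $\beta\le C\kappa^{-1/5}$ for a suitable absolute $C$.

Let $B$ and $c_1$ be the constants in the definition of attainability, and use Lemma \ref{lem:real} with $a^2=c_1T^{-\beta}$. Part (i) follows with $\tau=T/(60B)$, and part (ii) follows with $\bar\nu^2=4Bc_1T^{-1-\beta}$. \endproof

\section{Conclusions}\label{sec:con}
RMR regularizes at a power rate that depends only on the conditioning of its blocks. The exponent $2\kappa/(1+\kappa^2)$ is exact for the class of row methods with variable weights. RMR itself misses the classical order for every $\kappa>1$, and its worst-case exponent lies between $2\kappa/(1+\kappa^2)$ and $C\kappa^{-1/5}$. Its exact value remains open.

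The lower bounds are worst-case statements on large constructed systems, and their constants have not been optimized. They are compatible with the good performance reported in \cite{WLWZ}. When the optimal order must be guaranteed, Theorem \ref{thm:upper} shows that it suffices to fix the step size of each block or to orthonormalize the rows within each block.

\section{Appendix}\mbox{}

{\em Proof of Lemma \ref{lem:curve}.}
Part (a) follows from
\[
\|z(t)\|^2=t^{-\beta}2^{\beta-2}\Gamma(2-\beta),\qquad\|\lambda^{-1/2}z(1)\|^2=2^{\beta-1}\Gamma(1-\beta).
\]
Moreover,
\[
\rho=t^{-(1+\beta)/2}(\lambda t)^{1+\vartheta}e^{-\lambda t},\qquad\chi=\Big(1-\frac{1-\beta}{\lambda t}\Big)\rho .
\]
Taking Mellin transforms gives (c). Under the probability measure proportional to $\rho^2\,d\lambda/\lambda$, the variable $\lambda t$ has the gamma distribution with shape $3-\beta$ and rate $2$. Its moments of orders $-1$ and $-2$ are $2/(2-\beta)$ and $4/((2-\beta)(1-\beta))$. Substituting them gives (b). \endproof

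\medskip
{\em Proof of Lemma \ref{lem:real}.}
Append a coordinate $v_*$ to $v$, and append the block $L_{N+1}\bar v=(T^{-1/2}v_*,0)$, where $\bar v=(v,v_*)$. In the enlarged flow $v$ evolves as before, and $\dot v_*=-v_*/T$.

The unknown of the linear system is $x=(\bar v,d_1,\dots,d_{N+1})$ with $d_j\in\R^2$. Let $D=\operatorname{diag}(1,q)$. For a small $h>0$ and a large $Q\ge1$, define the blocks
\[
A_0x=Q(d_1,\dots,d_{N+1}),\qquad A_jx=hL_j\bar v+Dd_j\quad(1\le j\le N+1).
\]
All blocks have full row rank. The block $A_0$ has condition number one. For $j\ge1$ and small $h$, the block $A_j$ has condition number less than $\kappa$, and $1\le\|A_j\|_F^2\le3$.

Let $x^{(0)}=0$, and let $x^\dagger$ have $v$-part $-v(0)$ and all other entries zero. Then \eqref{eq:source} holds if $w_0$ has the entries $\xi_j/h$ on block $j\le N$, the entries $-D\xi_j/(hQ)$ on the corresponding rows of block $0$, and zeros elsewhere. Thus $\|w_0\|^2\le2B/h^2$. Also $\Lambda\le\kappa^2\|A\|_F^2$. For small $h$ and every $Q\ge1$ we get
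\begin{equation}\label{eq:T0bound}
T_0\le2B\|A\|_F^2/h^2 .
\end{equation}

In case (i) let $\widetilde x=x^\dagger$. In case (ii) let $\widetilde x$ be $x^\dagger$ with its $v_*$-entry changed to $a$. Put $b=A\widetilde x$. In case (ii) the noise has the single nonzero entry $ahT^{-1/2}$, and the corresponding entry of $G$ is at most $2/\|A\|_F^2$. With \eqref{eq:T0bound} this gives $\nu^2\le4Ba^2/T$.

We follow $x^{(k)}-\widetilde x$. A step on $A_0$ sets all $d_j$ to zero. Each other block involves either $(v,d_1,\dots,d_N)$ or $(v_*,d_{N+1})$, but not both. The norm of each of these two groups is therefore nonincreasing.

If all $d_j$ vanish, a step on $A_j$ with $j\ge1$, followed by a step on $A_0$, maps $\bar v$ to
\[
\bar v-\frac{h^2\|y\|^2}{\|Dy\|^2+h^2\|L_j^Ty\|^2}\,L_j^Ty=\bar v-h^2L_j^T\Phi(L_j\bar v)+O(h^4),\qquad y=L_j\bar v .
\]
The successive nonzero indices are independent. Their distribution does not depend on $Q$ and is uniform up to $O(h^2)$.

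Consider $n_h=\lfloor(N+1)T/h^2\rfloor$ such double steps. Their conditional means form an Euler scheme for the enlarged flow on $[0,T]$, with local error $O(h^4)$. The iterates are bounded, so the martingale part has total variance $O(h^2)$. Doob's and Gronwall's inequalities give the usual fluid limit \cite{Kur}: for small $h$, the endpoint is within $a/10$ of the flow at time $T$ with probability at least $0.9$.

Fix such an $h$. Then take $Q$ so large that, with probability at least $0.9$, each of the first $n_h$ nonzero indices is immediately followed by the index $0$. On both events, let $k_1$ be the iteration at which the last double step ends.

For $k\le k_1$, the first group has norm at least $0.9a$, and hence $\|e_k\|\ge a/2$. In case (ii) and for $k\ge k_1$, the second group has norm at most $a/e+a/10<a/2$. Since $\widetilde x$ and $x^\dagger$ differ by $a$ in that group, again $\|e_k\|\ge a/2$. This proves (ii).

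For (i), a nonzero index has probability at most $3(N+1)/\|A\|_F^2$ at each iteration. The expected number of them in the first $T\|A\|_F^2/(30h^2)$ iterations is thus at most $n_h/5$. By Markov's inequality and \eqref{eq:T0bound}, outside a further event of probability $1/5$ we have $k_1>TT_0/(60B)$. The total probability of failure is at most $0.4$. \endproof

\end{document}
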